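\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The optimal step-size threshold for stable SDEs]
{The optimal step-size threshold for Euler--Maruyama approximation of the invariant measure of a stable SDE}
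\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the equation $\dif X_t=b(X_t)\dif t+A\dif Z_t$ in $\R^d$, where $Z$ is a rotationally invariant $\alpha$-stable process with $\alpha\in(1,2)$, $A$ is positive definite with smallest eigenvalue $\sigma$, and $b$ is Lipschitz and dissipative at large distances. Chen, Jin, Xiao and Xu approximated its invariant measure by two Euler--Maruyama schemes with decreasing steps, with stable and with Pareto innovations. They bounded the Wasserstein-1 error by a power of the last step, provided that the decay index of the steps lies below a threshold which is doubly exponentially small in $d$.

We determine how far this threshold can be raised. For the drifts with a prescribed concave $C^1$ dissipativity profile, the best threshold is exactly the decay exponent of the mean of an explicit one-dimensional SDE, for both schemes and in every dimension. This rests on an exact formula for the largest possible distance between two transition laws. For the $L$-Lipschitz drifts with $\langle x-y,b(x)-b(y)\rangle\le-\theta_1|x-y|^2+K$, where $L\ge2\theta_1$ and $K>0$, the best threshold is comparable to $\min\{\theta_1,\Lambda\}$, where
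\[
\Lambda=\frac{2^{\alpha+1}}{\pi}\Gamma(\alpha)\sin\Big(\frac{\pi\alpha}2\Big)\,\sigma^\alpha\Big(\frac{\theta_1}{K}\Big)^{\alpha/2},
\]
and it is asymptotic to $\Lambda$ as $\Lambda/\theta_1\to0$, uniformly in $d$ and $L$. We also reduce the doubly exponential dimension factor in the error bounds to $\sqrt d$, which is optimal for Pareto innovations.
\end{abstract}

\maketitle

\section{Introduction and Main results}

Fix $\alpha\in(1,2)$. This paper concerns the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\dif X_t=b(X_t)\dif t+A\dif Z_t,\qquad X_0=x\in\R^d .
\end{equation}
Here $Z$ is the L\'evy process with $\E e^{i\langle\xi,Z_t\rangle}=e^{-t|\xi|^\alpha}$, and $A$ is a symmetric positive definite matrix. We write $\sigma$ for the smallest eigenvalue of $A$ and $\ee$ for a corresponding unit eigenvector. When $b$ satisfies Assumption \ref{a:drift} below, there is a unique invariant probability measure $\nu$.

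Given steps $\gamma_n>0$, put $t_0=0$ and $t_n=\gamma_1+\dots+\gamma_n$. The measure $\nu$ is approximated by the Euler--Maruyama (EM) scheme
\begin{equation}\label{e:EM}
Y_{t_n}=Y_{t_{n-1}}+\gamma_nb(Y_{t_{n-1}})+\gamma_n^{1/\alpha}A\zeta_n,\qquad Y_0=x,
\end{equation}
with i.i.d.\ innovations $\zeta_n$. We treat the two choices made in \cite{CJXX}, and attach an exponent $\theta$ to each.
\begin{itemize}
\item \emph{Stable scheme}: $\zeta_n$ has the law of $Z_1$, and $\theta=1/\alpha$.
\item \emph{Pareto scheme}: the law of $\zeta_n$ is the L\'evy measure $\Pi$ of $Z$ restricted to $\{|z|>r_d\}$, where $\Pi(|z|>r_d)=1$, and $\theta=(2-\alpha)/\alpha$. This is the vector $\tilde Z_n/\beta$ of \cite{CJXX}.
\end{itemize}
The speed at which the steps decrease is measured by the index
\begin{equation}\label{e:omega}
\omega=\limsup_{k\to\infty}\frac{\gamma_k^\theta-\gamma_{k+1}^\theta}{\gamma_{k+1}^{1+\theta}} .
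\end{equation}

\subsection{Motivations and related work}
For Brownian noise, Pag\`es and Panloup \cite{PP} showed that the error of a decreasing-step scheme is controlled by the last step, as long as the steps do not decrease too quickly. Chen, Jin, Xiao and Xu \cite{CJXX}, building on the constant-step analysis in \cite{CDSX}, proved the analogous statement for \eqref{e:EM}. Their Theorems 1.3 and 1.8 give $W_1(\nu,\Law(Y_{t_n}))=O(\gamma_n^\theta)$ when the index \eqref{e:omega}, computed with the exponent $1/\alpha$, is smaller than
\begin{equation}\label{e:oldrho}
d^{2\alpha-4}\,2^{-d}\exp\big(-2^dd^{4-2\alpha}\big).
\end{equation}
Their constant contains the factor $d^5\exp(2^dd^{4-2\alpha})$, and for the Pareto scheme they assume that $b$ has bounded second derivatives. For steps $\gamma_n=c/n$, the condition forces $c$ to be doubly exponentially large in $d$. We ask for the largest number that can replace \eqref{e:oldrho}.

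The quantity \eqref{e:oldrho} comes from an estimate of the Wasserstein contraction rate of \eqref{e:SDE}, based on \cite{LW}. Exponential contraction for L\'evy-driven equations which are dissipative only at large distances was also proved in \cite{W,M,LuoW}. For EM chains with stable noise, Huang, Majka and Wang \cite{HMW} obtained Kantorovich contraction constants which are polynomial in the dimension and in the radius of the non-dissipative region. These are lower estimates for the rate. To our knowledge the worst possible rate has not been identified. We identify it, and we show that it is also the exact obstruction for the schemes. Lower bounds for rapidly decaying learning rates in a quadratic stochastic gradient problem can be found in \cite{JW}.

Several ingredients of our proofs are known. For diffusions, comparison with a one-dimensional model by reflection is the method of Chen and Wang \cite{CW}, Andrews and Clutterbuck \cite{AC} and Eberle \cite{E}. The reflection inequality \eqref{e:reflect} is, for $A=I$, essentially the computation of Kiselev, Nazarov and Volberg \cite{KNV}; it is dual to the coupling of subordinate Brownian motions in \cite{BSW}. The fact that a stable process with small intensity leaves a potential well by a single jump is due to Imkeller and Pavlyukevich \cite{IP}, and it guides Lemma \ref{l:small}. Our upper bound for the schemes follows the telescoping argument of \cite{PP,CJXX}.

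\subsection{Notations}
We write $\Law(\cdot)$ for the law of a random variable, $W_1$ for the Wasserstein-1 distance, and $d_{\rm TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$. The Lipschitz constant of $f$ is $\Lip(f)$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$, and $\|\nabla^2f\|_{{\rm HS},\infty}$ is the essential supremum of $\|\nabla^2f\|_{\rm HS}$. Superscripts indicate starting points, $P_tf(x)=\E f(X_t^x)$, and $\sgn0=0$.

We represent $Z_t=B_{S_t}$, where $B$ is a standard Brownian motion and $S$ is an independent $\alpha/2$-stable subordinator whose law does not depend on $d$. Consequently $Z_t$ has a radially decreasing density $p_t$, and $\E|Z_t|\le C\sqrt d\,t^{1/\alpha}$ with $C=C(\alpha)$. In dimension one we write $\eta$ and $\Pi_1$ instead of $Z$ and $\Pi$. Recall that
\begin{equation}\label{e:tail}
\lim_{u\to\infty}u^\alpha\PP(|\eta_1|>u)=\Pi_1(|z|>1)=q_\alpha:=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2 .
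\end{equation}

\subsection{Assumptions and main results}
The first two conditions are those of \cite{CJXX}.

\begin{assumption}\label{a:drift}
There are $L,\theta_1,K>0$ such that $\Lip(b)\le L$ and
\[
\langle x-y,b(x)-b(y)\rangle\le-\theta_1|x-y|^2+K,\qquad x,y\in\R^d .
\]
The set of these drifts is denoted by $\mathcal A_d(L,\theta_1,K)$.
\end{assumption}

\begin{assumption}\label{a:step}
The sequence $(\gamma_n)$ is nonincreasing, $\gamma_n\to0$ and $t_n\to\infty$.
\end{assumption}

\begin{definition}
Fix $A$ and one of the two schemes. The \emph{threshold} $\rho_*(\mathcal B)$ of a class $\mathcal B$ of drifts is the supremum of the numbers $\rho\ge0$ with the following property: $W_1(\nu,\Law(Y_{t_n}^x))=O(\gamma_n^\theta)$ for every $b\in\mathcal B$, every $x$, and all steps which satisfy Assumption \ref{a:step} with $\omega<\rho$.
\end{definition}

To obtain an exact answer we describe dissipativity by a function. A \emph{profile} is an odd $C^1$ function $g:\R\to\R$ which is concave on $[0,\infty)$ and satisfies $L_g:=\|g'\|_\infty<\infty$. It is \emph{confining} if $g(u)<0$ for some $u>0$. Let $\mathcal B_d(g)$ be the set of all Lipschitz maps $b:\R^d\to\R^d$ with
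\begin{equation}\label{e:class}
\langle x-y,b(x)-b(y)\rangle\le2|x-y|\,g\big(|x-y|/2\big),\qquad x,y\in\R^d .
\end{equation}
These classes cover the same drifts as Assumption \ref{a:drift}. Indeed, a confining profile lies below a line of negative slope on $[0,\infty)$, so every $b\in\mathcal B_d(g)$ satisfies Assumption \ref{a:drift}. Conversely, $\mathcal A_d(L,\theta_1,K)\subset\mathcal B_d(g)$ for $g(u)=M\arctan u-\theta_1u$ with $M$ large.

With a profile we associate the one-dimensional equation
\begin{equation}\label{e:model}
\dif U_t=g(U_t)\dif t+\sigma\dif\eta_t
\end{equation}
and the $L_g$-Lipschitz drift
\begin{equation}\label{e:bg}
b_g(x)=g(\langle x,\ee\rangle)\,\ee-L_g\big(x-\langle x,\ee\rangle\ee\big).
\end{equation}
Our first theorem says that $b_g$ is the slowest drift in its class at every time.

\begin{theorem}\label{t:compare}
Let $g$ be a profile. For all $d\ge1$ and $t,r>0$,
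\begin{align}
\max_{b\in\mathcal B_d(g)}\ \max_{|x-y|=r}W_1\big(\Law(X_t^x),\Law(X_t^y)\big)&=2\,\E U_t^{r/2},\label{e:exactW}\\
\max_{b\in\mathcal B_d(g)}\ \max_{|x-y|=r}d_{\rm TV}\big(\Law(X_t^x),\Law(X_t^y)\big)&=\E\sgn U_t^{r/2}.\label{e:exactTV}
\end{align}
Both maxima are attained at $b=b_g$ and $x=-y=r\ee/2$. If $g$ is confining, then
\begin{equation}\label{e:lambda}
\lambda=\lambda(g,\sigma):=-\lim_{t\to\infty}\frac1t\log\E U_t^u
\end{equation}
exists in $(0,\infty)$ and does not depend on $u>0$. In this case the quantity \eqref{e:exactW} is at most $Ce^{-\lambda t}r$, where $C$ depends only on $\alpha,g,\sigma$.
\end{theorem}

The number $\lambda$ is the exact threshold for both schemes.

\begin{theorem}\label{t:scheme}
Let $g$ be a confining profile, and consider either the stable or the Pareto scheme.
\begin{itemize}
\item[(i)] Let $b\in\mathcal B_d(g)$ with $\Lip(b)\le L$, and let Assumption \ref{a:step} hold with $\omega<\lambda$. Then
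\begin{equation}\label{e:upper}
W_1\big(\nu,\Law(Y_{t_n}^x)\big)\le C\big(\sqrt d+|b(x)|\big)\gamma_n^\theta,\qquad x\in\R^d,\ n\ge1,
\end{equation}
where $C$ depends only on $\alpha,g,L,\sigma,\|A\|$ and the step sequence.
\item[(ii)] Let $b=b_g$ and $\langle x,\ee\rangle\ne0$. For all positive steps, monotone or not, such that $\gamma_n\to0$, $t_n\to\infty$ and $L_g\gamma_n<1$ for all $n$,
\begin{equation}\label{e:lower}
\liminf_{n\to\infty}\frac1{t_n}\log W_1\big(\nu,\Law(Y_{t_n}^x)\big)\ge-\lambda .
\end{equation}
\item[(iii)] In every dimension, $\rho_*(\mathcal B_d(g))=\rho_*(\{b_g\})=\lambda(g,\sigma)$.
\end{itemize}
\end{theorem}

We next express the threshold through the constants of Assumption \ref{a:drift}. Put
\begin{equation}\label{e:Lambda}
R=\sqrt{K/\theta_1},\qquad\Lambda=q_\alpha(2\sigma/R)^\alpha .
\end{equation}
Thus $\Lambda$ is the rate at which $\sigma\eta$ makes jumps of size greater than $R/2$.

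\begin{theorem}\label{t:param}
Let $\theta_1,K>0$ and $L\ge2\theta_1$. Consider either scheme, and write $\rho_*=\rho_*(\mathcal A_d(L,\theta_1,K))$. There are $c_1,c_2>0$, depending only on $\alpha$, such that
\begin{equation}\label{e:order}
c_1\min\{\theta_1,\Lambda\}\le\rho_*\le c_2\min\{\theta_1,\Lambda\}.
\end{equation}
For fixed $\alpha$, and uniformly in all other parameters,
\begin{equation}\label{e:asymp}
\rho_*/\Lambda\to1\qquad\text{as }\Lambda/\theta_1\to0 .
\end{equation}
If $b\in\mathcal A_d(L,\theta_1,K)$ and Assumption \ref{a:step} holds with $\omega<c_1\min\{\theta_1,\Lambda\}$, then \eqref{e:upper} holds with $C$ depending only on $\alpha,L,\theta_1,K,\sigma,\|A\|$ and the step sequence.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] For $\gamma_n=c/(n+n_0)$ we have $\omega=\theta/c$ and $t_n=c\log n+O(1)$. On $\mathcal B_d(g)$ the error is therefore $O(n^{-\theta})$ if $c>\theta/\lambda$. If $c<\theta/\lambda$ and $n_0\ge cL_g$, the error is $O(n^{-c\lambda})$ by Lemma \ref{l:error}, and by \eqref{e:lower} this exponent is attained at $b_g$.
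\item[(ii)] The bounds \eqref{e:order} involve neither $d$, nor $L$, nor $\|A\|$. They also show that no positive function of $d$ and $\alpha$ alone is an admissible threshold for all drifts. So \eqref{e:oldrho} has to be read with constants depending on the drift, as in \cite[Lemma 3.2]{CJXX}.
\item[(iii)] The drifts which give the upper bounds in Theorem \ref{t:param} are smooth gradient fields with bounded second derivatives. Restricting to such drifts does not change \eqref{e:order} or \eqref{e:asymp}.
\item[(iv)] For the Pareto scheme the order $\sqrt d\,\gamma_n^\theta$ in \eqref{e:upper} is optimal; see Appendix \ref{s:OU}. We do not claim that the exponent $1/\alpha$ is optimal for the stable scheme, and we do not decide the borderline case $\omega=\lambda$. For $\mathcal A_d(L,\theta_1,K)$ we obtain the exact constant only in the limit \eqref{e:asymp}.
\end{itemize}
\end{remark}

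Section \ref{s:main} states the auxiliary lemmas and derives the three theorems from them. The lemmas are proved in Section \ref{s:lemmas}. Appendix \ref{s:OU} treats the Ornstein--Uhlenbeck (OU) process in $\R^d$.

\section{Proof of Theorems \ref{t:compare}, \ref{t:scheme} and \ref{t:param}}\label{s:main}

Call a function on $\R$ \emph{bell-shaped} if it is bounded, even, nonnegative, and nonincreasing on $[0,\infty)$. If $\chi$ is bell-shaped and $r>0$, then
\begin{equation}\label{e:window}
v\mapsto\int_{v-r}^{v+r}\chi(s)\dif s\quad\text{is bell-shaped},
\end{equation}
because $\chi(v+r)\le\chi(v-r)$ for $v\ge0$. Let $\mathcal C$ be the cone of the functions $u\mapsto\int_0^u\chi$ with $\chi$ bell-shaped. Equivalently, $\mathcal C$ consists of the odd, nondecreasing Lipschitz functions which are concave on $[0,\infty)$. We say that an odd function $\varphi$ is a \emph{modulus} of a Lipschitz function $f:\R^d\to\R$ if
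\[
|f(x)-f(y)|\le2\varphi\big(|x-y|/2\big),\qquad x,y\in\R^d .
\]
For a profile $g$, let $\phi_t$ be the flow of $\dot u=g(u)$, and put
\[
w_t(u)=\E U_t^u,\qquad J_t^u=\partial_uU_t^u=\exp\int_0^tg'(U_s^u)\dif s .
\]

\subsection{Auxiliary lemmas}
The first lemma compares \eqref{e:SDE} with \eqref{e:model}.

\begin{lemma}\label{l:modulus}
Let $g$ be a profile, $b\in\mathcal B_d(g)$ and $\varphi\in\mathcal C$. Then $u\mapsto\E\varphi(U_t^u)$ belongs to $\mathcal C$. It is a modulus of $P_tf$ whenever $\varphi$ is a modulus of the Lipschitz function $f$. The last assertion also holds for $\varphi(u)=\sgn u+cu$ with $c\ge0$.
\end{lemma}

The second lemma gives a contraction rate which does not involve $d$ or $L$.

\begin{lemma}\label{l:contract}
There is $\eps_0\in(0,1)$, depending only on $\alpha$, with the following property. Let Assumption \ref{a:drift} hold, and put
\[
\eps=\min\big\{\eps_0,\sqrt{\Lambda/\theta_1}\big\},\qquad\rho_0=\Big(1-\frac{\eps}{2\eps_0}\Big)\eps^2\theta_1 .
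\]
Then
\begin{equation}\label{e:contract}
W_1\big(\Law(X_t^x),\Law(X_t^y)\big)\le C_0e^{-\rho t}|x-y|,\qquad x,y\in\R^d,\ t\ge0,
\end{equation}
holds with $\rho=\rho_0$ and with $C_0$ depending only on $\alpha,L,\theta_1,K,\sigma$.
\end{lemma}

By the fixed point theorem, \eqref{e:contract} implies that $\nu$ exists, is unique and has a finite first moment. The next two lemmas concern the one-dimensional equation.

\begin{lemma}\label{l:model}
Let $g$ be a confining profile. There are $\lambda,a,c,C,T_0\in(0,\infty)$, depending only on $\alpha,g,\sigma$, such that
\begin{gather}
c\min\{u,a\}e^{-\lambda t}\le w_t(u)\le Cue^{-\lambda t},\qquad u,t\ge0,\label{e:wt}\\
\E\big[J_t^u\,1_{\{|U_t^u|<a\}}\big]\ge ce^{-\lambda t},\qquad|u|\le a,\ t\ge T_0 .\label{e:local}
\end{gather}
\end{lemma}

\begin{lemma}\label{l:small}
Let $g$ be a $C^2$ profile with bounded $g''$, such that $g>0$ on $(0,1)$ and $g(1)=0$. Then $\limsup_{\sigma\to0}\sigma^{-\alpha}\lambda(g,\sigma)\le q_\alpha$.
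\end{lemma}

The remaining lemmas pass from contraction to error bounds with the correct dependence on $d$.

\begin{lemma}\label{l:hess}
Let $\Lip(b)\le L$, let $f$ be Lipschitz and let $0<t\le1$. Then $\nabla P_tf$ is Lipschitz and
\[
\|\nabla^2P_tf\|_{{\rm HS},\infty}\le Ct^{-1/\alpha}\Lip(f),
\]
where $C$ depends only on $\alpha,L,\sigma$.
\end{lemma}

\begin{lemma}\label{l:pareto}
Let $\zeta$ be a Pareto innovation. It can be coupled with $Z_1$ so that $\zeta-Z_1$ is symmetric and square integrable. There are $c,C>0$, depending only on $\alpha$, such that $r_d\ge c\sqrt d$ and, for Lipschitz $F$ and $s>0$,
\[
|\E F(s\zeta)-\E F(sZ_1)|\le C\sqrt d\,\min\big\{s\Lip(F),\ s^2\|\nabla^2F\|_{{\rm HS},\infty}\big\}.
\]
The second entry is read as $\infty$ if $\nabla F$ is not Lipschitz.
\end{lemma}

\begin{lemma}\label{l:error}
Let $\Lip(b)\le L$, and let \eqref{e:contract} hold for some $C_0,\rho>0$. For either scheme and all positive steps with $\gamma_n\to0$ and $t_n\to\infty$,
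\[
W_1\big(\nu,\Law(Y_{t_n}^x)\big)\le C\big(\sqrt d+|b(x)|\big)\mathcal E_n,
\]
where
\[
\mathcal E_n=e^{-\rho t_n}+\sum_{k=1}^n\gamma_k^{1+\theta}\big(1+(t_n-t_{k-1})^{-1/\alpha}\big)e^{-\rho(t_n-t_k)} .
\]
If Assumption \ref{a:step} holds with $\omega<\rho$, then $\mathcal E_n\le C\gamma_n^\theta$. The constants depend only on $\alpha,L,\sigma,\|A\|,C_0,\rho$ and the step sequence.
\end{lemma}

\subsection{Proof of Theorem \ref{t:compare}}
A $1$-Lipschitz function has the modulus $\varphi(u)=u$. A Lipschitz function bounded by $1$ has the modulus $\sgn$. Lemma \ref{l:modulus} and the dual formulas for $W_1$ and $d_{\rm TV}$ therefore give ``$\le$'' in \eqref{e:exactW} and \eqref{e:exactTV}.

We check that $b_g\in\mathcal B_d(g)$. By \eqref{e:window} applied to $g'+L_g$, we have $g(u)-g(v)\le2g((u-v)/2)$ for $u>v$. The function $G(s)=2\sqrt s\,g(\sqrt s/2)$ satisfies
\[
G'(s)=\frac{g(\sqrt s/2)}{\sqrt s}+\frac12g'(\sqrt s/2)\ge-L_g .
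\]
Hence, with $r=|x-y|$ and $r_1=|\langle x-y,\ee\rangle|$,
\[
\langle x-y,b_g(x)-b_g(y)\rangle\le G(r_1^2)-L_g(r^2-r_1^2)\le G(r^2),
\]
which is \eqref{e:class}.

For $b=b_g$, the process $\langle X_t,\ee\rangle$ solves \eqref{e:model}. Moreover $U^{-u}$ has the law of $-U^u$. The test functions $\langle\cdot,\ee\rangle$ and $\sgn\langle\cdot,\ee\rangle$ now give equality at $x=-y=r\ee/2$. The assertions on confining profiles follow from \eqref{e:wt}. \qed

\subsection{Proof of Theorem \ref{t:scheme}}
(i) By Theorem \ref{t:compare}, \eqref{e:contract} holds with $\rho=\lambda$ and $C_0=C_0(\alpha,g,\sigma)$. Apply Lemma \ref{l:error}.

(ii) By symmetry we may assume that $u_0=\langle x,\ee\rangle>0$. The coordinate $y_n=\langle Y_{t_n},\ee\rangle$ is the Markov chain
\[
y_n=y_{n-1}+\gamma_ng(y_{n-1})+\sigma\gamma_n^{1/\alpha}\langle\zeta_n,\ee\rangle .
\]
Put
\[
I_{m,n}=\prod_{k=m+1}^n\big(1+\gamma_kg'(y_{k-1})\big).
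\]
All factors are positive, and $I_{0,n}$ is the derivative of $y_n$ with respect to $y_0$. Since $b_g$ is odd, $\nu$ has mean zero and $\E[y_n\mid y_0=0]=0$. Therefore
\begin{equation}\label{e:meanlower}
W_1\big(\nu,\Law(Y_{t_n}^x)\big)\ge\E[y_n\mid y_0=u_0]=\int_0^{u_0}\E[I_{0,n}\mid y_0=v]\dif v .
\end{equation}

Fix $\lambda'>\lambda$. By \eqref{e:local}, there is $T\ge T_0$ such that
\begin{equation}\label{e:strict}
\inf_{|u|\le a}\E\big[J_T^u1_{\{|U_T^u|<a\}}\big]>e^{-\lambda'T}.
\end{equation}
For an index $m$, let $m'$ be the first index with $t_{m'}\ge t_m+T$. We claim that for all sufficiently large $m$,
\begin{equation}\label{e:block}
\inf_{|u|\le a}\E\big[I_{m,m'}1_{\{|y_{m'}|<a\}}\bigm|y_m=u\big]\ge e^{-\lambda'T}.
\end{equation}

Suppose not. Then the inequality fails along a sequence $m\to\infty$ at starting points $u_m\to u\in[-a,a]$. Put $s_k=t_k-t_m$, and let $\zeta_k'=\gamma_k^{-1/\alpha}(Z_{s_k}-Z_{s_{k-1}})$ for $m<k\le m'$. In the stable case take $\zeta_k=\zeta_k'$. In the Pareto case couple $\zeta_k$ with $\zeta_k'$ as in Lemma \ref{l:pareto}, with independent pairs. By Doob's inequality,
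\[
M_m:=\max_{m<l\le m'}\Big|\sum_{k=m+1}^l\gamma_k^{1/\alpha}(\zeta_k-\zeta_k')\Big|
\quad\text{satisfies}\quad
\E M_m^2\le C\sum_{k=m+1}^{m'}\gamma_k^{2/\alpha}\to0 .
\]
Let $U^u$ be driven by $\eta=\langle Z,\ee\rangle$. For large $m$, the discrete Gronwall lemma gives
\[
\max_{m\le k\le m'}|y_k-U_{s_k}^u|\le e^{L_g(T+1)}\Big(|u_m-u|+\sigma M_m+L_g\sum_{k=m+1}^{m'}\int_{s_{k-1}}^{s_k}|U_s^u-U_{s_{k-1}}^u|\dif s\Big).
\]
The right-hand side tends to $0$ in probability. Also $s_{m'}\to T$, and $g'$ is bounded and uniformly continuous. Hence $(I_{m,m'},y_{m'})\to(J_T^u,U_T^u)$ in probability. As $(-a,a)$ is open, Fatou's lemma contradicts \eqref{e:strict}. This proves \eqref{e:block}.

Choose $m_0\ge2$ such that \eqref{e:block} holds and $L_g\gamma_m\le1/2$ for all $m\ge m_0$. For each starting point, $\PP(|y_{m_0}|<a)>0$. Indeed, the variable $y_{m_0-1}+\gamma_{m_0}g(y_{m_0-1})$ has unbounded support, and $\langle\zeta_{m_0},\ee\rangle$ has a density which is positive outside a bounded interval.

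Now apply \eqref{e:block} and the Markov property on the successive blocks $[m_0,m_0']$, $[m_0',m_0'']$, and so on. At most $t_n/T$ blocks are completed by step $n$. The factors of the remaining incomplete block have a product of at least $e^{-2L_gT}$. Thus, for $n\ge m_0$,
\[
\E[I_{0,n}\mid y_0=v]\ge e^{-2L_gT}e^{-\lambda't_n}\,\E\big[I_{0,m_0}1_{\{|y_{m_0}|<a\}}\bigm|y_0=v\big].
\]
The last expectation is positive and does not depend on $n$. Insert this in \eqref{e:meanlower} and let $\lambda'\downarrow\lambda$ to obtain \eqref{e:lower}.

(iii) Part (i) gives $\lambda\le\rho_*(\mathcal B_d(g))\le\rho_*(\{b_g\})$. Given $\omega>\lambda$, take $\gamma_n=c/(n+n_0)$ with $c=\theta/\omega$ and $n_0\ge cL_g$. These steps have index $\omega$. By (ii), the error for $b_g$ and $x=\ee$ is at least $n^{-c\lambda-o(1)}$. Since $c\lambda<\theta$, it is not $O(\gamma_n^\theta)$. Hence $\rho_*(\{b_g\})\le\lambda$. \qed

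\subsection{Proof of Theorem \ref{t:param}}
Lemmas \ref{l:contract} and \ref{l:error} give \eqref{e:upper} whenever $\omega<\rho_0$. In particular $\rho_*\ge\rho_0$. We have $\rho_0\ge\frac12\min\{\eps_0^2\theta_1,\Lambda\}$, and
\[
\rho_0=\Big(1-\frac1{2\eps_0}\sqrt{\Lambda/\theta_1}\Big)\Lambda\qquad\text{if }\Lambda\le\eps_0^2\theta_1 .
\]
This proves the lower bounds in \eqref{e:order} and \eqref{e:asymp}, and the last assertion of the theorem.

For the upper bounds we use two drifts. The profile $g(u)=-\theta_1u$ has $b_g(x)=-\theta_1x$ and $\lambda=\theta_1$. So $\rho_*\le\theta_1$ by Theorem \ref{t:scheme}(iii).

Next, take the odd function which equals $2\min\{u,1-u\}$ for $u\ge0$. It is concave on $[-1/2,\infty)$. Convolve it with an even smooth probability density supported in $[-1/4,1/4]$. The result is a profile $g_0$ which satisfies the hypotheses of Lemma \ref{l:small}. Moreover $L_{g_0}=2$ and
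\[
g_0(u)\le2(1-u)\le u^{-1}-u,\qquad u>0 .
\]
Put $g(u)=\frac12\theta_1R\,g_0(2u/R)$. Then $L_g=2\theta_1\le L$ and $2rg(r/2)\le K-\theta_1r^2$. Hence $b_g\in\mathcal A_d(L,\theta_1,K)$.

The process $2U_{t/\theta_1}/R$ solves \eqref{e:model} with profile $g_0$ and noise coefficient $\tilde\sigma=2\sigma/(R\theta_1^{1/\alpha})$. Note that $q_\alpha\tilde\sigma^\alpha=\Lambda/\theta_1$. By Theorem \ref{t:scheme}(iii),
\[
\frac{\rho_*}{\Lambda}\le\frac{\lambda(g,\sigma)}{\Lambda}=\frac{\lambda(g_0,\tilde\sigma)}{q_\alpha\tilde\sigma^\alpha}.
\]
The right-hand side depends only on $\alpha$ and $\Lambda/\theta_1$. By Lemma \ref{l:small}, its upper limit as $\Lambda/\theta_1\to0$ is at most $1$. This proves \eqref{e:asymp}. It also gives $\delta=\delta(\alpha)>0$ such that $\rho_*\le2\Lambda$ when $\Lambda\le\delta\theta_1$. In the opposite case, $\rho_*\le\theta_1\le\Lambda/\delta$. This completes the proof of \eqref{e:order}. \qed

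\section{Proof of the Auxiliary Lemmas in Section \ref{s:main}}\label{s:lemmas}

We begin with two tools.

\emph{Splitting.} Let $\Phi_t$ be the flow of $\dot x=b(x)$. For $\tau>0$, let $X^\tau$ solve \eqref{e:SDE} with $Z_s$ replaced by $Z_{\tau\lceil s/\tau\rceil}$. At the times $j\tau$ this is a Markov chain with transition operator
\[
H_\tau f(x)=\E f\big(\Phi_\tau(x+AZ_\tau)\big).
\]
Gronwall's lemma gives $\E|X_s^\tau-X_s|\le e^{\Lip(b)s}\|A\|\,\E|Z_\tau|$. Hence
\begin{equation}\label{e:split}
H_{t/n}^nf(x)\to P_tf(x)\qquad\text{for Lipschitz }f .
\end{equation}
The same construction applies to \eqref{e:model}, and we denote the resulting process by $U^\tau$.

\emph{Reflection.} Let $\varphi$ be a measurable modulus of $f$ with at most linear growth. For $x\ne y$ put $u=|x-y|/2$ and $s=|x-y|/|A^{-1}(x-y)|$. Then $s\ge\sigma$ and
\begin{equation}\label{e:reflect}
|\E f(x+AZ_\tau)-\E f(y+AZ_\tau)|\le2\,\E\varphi(u+s\eta_\tau).
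\end{equation}
To prove this, let $v$ be the unit vector in the direction of $A^{-1}(x-y)$. Then $|Av|=s$ and $A^{-1}(x-y)=2\ell v$ with $\ell=u/s$. Put $F(z)=f(\frac{x+y}2+Az)$ and $z^*=z-2\langle z,v\rangle v$. The difference in \eqref{e:reflect} equals
\[
\int_{\langle z,v\rangle>0}\big(F(z)-F(z^*)\big)\big(p_\tau(z-\ell v)-p_\tau(z+\ell v)\big)\dif z .
\]
The second factor is nonnegative, and $|F(z)-F(z^*)|\le2\varphi(s\langle z,v\rangle)$. Since $\varphi$ is odd, the resulting bound is
\[
2\int_{\R^d}\varphi(s\langle z,v\rangle)\,p_\tau(z-\ell v)\dif z=2\,\E\varphi(u+s\eta_\tau).
\]

\subsection{Proof of Lemma \ref{l:modulus}}
The map $\phi_\tau$ is odd and increasing. Its derivative $\phi_\tau'(u)=\exp\int_0^\tau g'(\phi_s(u))\dif s$ is bell-shaped. Hence $\psi=\varphi\circ\phi_\tau\in\mathcal C$. By \eqref{e:class} and the comparison theorem for scalar differential equations,
\[
|\Phi_\tau(x)-\Phi_\tau(y)|/2\le\phi_\tau(|x-y|/2).
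\]
So $\psi$ is a modulus of $f\circ\Phi_\tau$.

For $u>0$, the symmetry of $\eta_\tau$ gives
\[
\E\psi(u+s\eta_\tau)=\frac12\,\E\int_{s|\eta_\tau|-u}^{s|\eta_\tau|+u}\psi'(v)\dif v .
\]
By \eqref{e:window} this is nonincreasing in $s$. Thus \eqref{e:reflect} shows that
\[
u\mapsto\E\varphi\big(\phi_\tau(u+\sigma\eta_\tau)\big)
\]
is a modulus of $H_\tau f$. This function belongs to $\mathcal C$, by \eqref{e:window} and because the law of $\eta_\tau$ is a mixture of uniform laws on symmetric intervals. It is the result of applying to $\varphi$ one splitting step for \eqref{e:model}.

Iterate $n$ times with $\tau=t/n$, and apply \eqref{e:split} to both equations. The iterates have Lipschitz constants at most $e^{L_gt}\Lip(\varphi)$, so their limit lies in $\mathcal C$. This proves the first two assertions.

Finally, suppose that $\sgn u+cu$ is a modulus of $f$. For $M\ge\Lip(f)$, the function $\sgn(u)\min\{M|u|,1+c|u|\}$ is also a modulus of $f$, and it lies in $\mathcal C$. Apply the previous case and let $M\to\infty$. \qed

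\subsection{Proof of Lemma \ref{l:contract}}
Replacing $X$ by $2X/R$ leaves $L$, $\theta_1$ and $\Lambda$ unchanged. We may therefore assume that $R=2$, so that $K=4\theta_1$ and $\Lambda=q_\alpha\sigma^\alpha$. We use a modulus which is constant on the range of distances at which the drift may expand. Let $V$ be the odd function with
\[
V(u)=\int_0^u\min\{(v-1)_+,1\}\dif v\quad(u\ge0),\qquad\text{and put}\quad\varphi_\eps=\sgn+\eps V .
\]

\emph{The drift step.} For $x\ne y$, the half-distance $u_t=|\Phi_t(x)-\Phi_t(y)|/2$ satisfies $\dot u_t\le\theta_1(u_t^{-1}-u_t)$. This is at most $-\theta_1(u_t-1)$ when $u_t\ge1$. Hence $(u_\tau-1)_+\le e^{-\theta_1\tau}(u_0-1)_+$. By convexity, $V(u_\tau)\le e^{-\theta_1\tau}V(u_0)$. So if $\varphi_\eps$ is a modulus of $f$, then $\sgn+\eps e^{-\theta_1\tau}V$ is a modulus of $f\circ\Phi_\tau$.

\emph{The noise step.} For $u,\ell>0$ we have $\E\sgn(u+\ell\eta_1)=1-\PP(\ell|\eta_1|>u)$. We claim that
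\begin{equation}\label{e:V}
\E V(u+\ell\eta_1)-V(u)\le C_1\PP(\ell|\eta_1|>u),
\end{equation}
where $C_1$ depends only on $\alpha$. By \eqref{e:tail}, the probability is comparable to $\min\{1,(\ell/u)^\alpha\}$. The function $\bar V(u)=u-V(u)$ satisfies $|\bar V|\le3/2$ and $\Lip(\bar V')\le1$, and it equals $3/2$ on $[2,\infty)$. The left-hand side of \eqref{e:V} is $\bar V(u)-\E\bar V(u+\ell\eta_1)$. For $u\ge4$ it is at most $3\PP(\ell|\eta_1|>u/2)$. For $u\le4$, symmetry bounds it by $\E\min\{\ell^2\eta_1^2,3\}\le C\min\{1,\ell^\alpha\}$. This proves \eqref{e:V}.

\emph{One full step.} Set $\eps_0=1/(2C_1+18)$, and let $\varphi_\eps$ be a modulus of $f$. By \eqref{e:reflect}, \eqref{e:V} and $s\ge\sigma$, we have $|H_\tau f(x)-H_\tau f(y)|\le2m(|x-y|/2)$ for $x\ne y$, where
\[
m(u)=1+\eps e^{-\theta_1\tau}V(u)-(1-C_1\eps)\,\PP(\sigma|\eta_\tau|>u).
\]
Put $\Lambda'=\eps^2\theta_1\le\Lambda$. For all sufficiently small $\tau$, we have $e^{-\theta_1\tau}\le1-\frac34\theta_1\tau$ and, by \eqref{e:tail},
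\[
\PP(\sigma|\eta_\tau|>u)\ge(1-\eps)\Lambda'\tau\max\{u,1\}^{-\alpha}\qquad\text{for all }u>0 .
\]
Since $\sqrt{8V(u)}=2(u-1)$ on $[1,2]$ and $\alpha<2$, we also have $\max\{u,1\}^{-\alpha}\ge1-\sqrt{8V(u)}$ for all $u>0$. Finally,
\[
\Lambda'\sqrt{8V}\le\tfrac14\eps\theta_1V+8\eps\Lambda' .
\]
Combining these inequalities gives
\[
m(u)\le\varphi_\eps(u)-\tau\Big[\tfrac12\theta_1\eps V(u)+\big(1-(C_1+9)\eps\big)\Lambda'\Big]\le(1-\rho_0\tau)\varphi_\eps(u),
\]
because $(1-(C_1+9)\eps)\Lambda'=\rho_0\le\theta_1/2$. By iteration and \eqref{e:split}, $e^{-\rho_0t}\varphi_\eps$ is a modulus of $P_tf$.

\emph{Return to the Lipschitz norm.} Let $\Lip(h)\le1$. For $u>0$ we have $u\le V(u)+3/2\le\eps^{-1}\varphi_\eps(u)$ and $\varphi_\eps(u)\le1+u$. So $\eps^{-1}e^{-\rho_0t}(\sgn u+u)$ is a modulus of $P_th$.

Apply Lemma \ref{l:modulus} for one unit of time, with the profile $g(u)=Lu$. Then $U_1^u$ has the law of $e^Lu+\ell\eta_1$ for some $\ell\ge\sigma$. Since $\eta_1$ has a bounded density,
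\[
\E[\sgn U_1^u+U_1^u]=\PP(\ell|\eta_1|<e^Lu)+e^Lu\le Cu .
\]
Hence $\Lip(P_{t+1}h)\le C\eps^{-1}e^{-\rho_0t}$. For $t\le1$ we have $\Lip(P_th)\le e^L$. Duality now gives \eqref{e:contract}. \qed

\subsection{Proof of Lemma \ref{l:model}}
We use Lemma \ref{l:hess}, whose proof below is independent of this one.

By Lemma \ref{l:modulus}, the continuous function $w_t'(u)=\E J_t^u$ is bell-shaped. Put $N(t)=w_t'(0)=\Lip(w_t)$. The Markov property gives
\begin{equation}\label{e:N}
N(t+s)=\E\big[J_t^0\,w_s'(U_t^0)\big]\le N(t)N(s).
\end{equation}
Therefore $\lambda=-\lim_{t\to\infty}t^{-1}\log N(t)$ exists, and $N(t)\ge e^{-\lambda t}$. Clearly $\lambda\le L_g$. Lemma \ref{l:contract}, applied to \eqref{e:model}, gives $\lambda>0$.

For $t\ge1$, Lemma \ref{l:hess} yields $\Lip(w_t')\le CN(t-1)\le Ce^{L_g}N(t)$. Hence there is $a>0$ such that
\begin{equation}\label{e:flat}
w_t'(u)\ge N(t)/2,\qquad|u|\le a,\ t\ge1 .
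\end{equation}

Let $\chi(u)=(1-|u|/a)_+$. The main point is the correlation inequality
\begin{equation}\label{e:corr}
\E\big[J_t^u\chi(U_t^u)\big]\ge\E J_t^u\cdot\E\chi(U_t^u).
\end{equation}
To prove it, let $\tau=t/n$ and define
\[
\xi_1=u+\sigma\eta_\tau,\qquad\xi_{j+1}=\phi_\tau(\xi_j)+\sigma(\eta_{(j+1)\tau}-\eta_{j\tau}).
\]
By symmetry, $(|\xi_j|)$ is a Markov chain. Its kernel is stochastically increasing, because $\phi_\tau$ is increasing and $v\mapsto\PP(|v+\sigma\eta_\tau|\le r)$ is bell-shaped by \eqref{e:window}. Using quantile functions, we can therefore realise $|\xi_1|,\dots,|\xi_n|$ as coordinatewise nondecreasing functions of $n$ independent uniform variables. The two bounded random variables
\[
\prod_{j=1}^n\phi_\tau'(\xi_j)=\exp\int_0^tg'(U_s^\tau)\dif s\qquad\text{and}\qquad\chi(\phi_\tau(\xi_n))=\chi(U_t^\tau)
\]
are nonincreasing in each $|\xi_j|$. Coordinatewise nonincreasing functions of independent variables have nonnegative covariance (Harris' inequality, see \cite{EPW}). Letting $n\to\infty$ proves \eqref{e:corr}.

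Let $\nu_1$ be the invariant measure of \eqref{e:model}. Then $\nu_1(\chi)>0$. Otherwise, take a nonzero $f\ge0$ in $C_c^\infty(-a,a)$. Integrating the generator applied to $f$ against $\nu_1$ would give $0=\iint f(u+\sigma z)\Pi_1(\dif z)\nu_1(\dif u)>0$.

By Lemma \ref{l:contract}, $\E\chi(U_t^u)\to\nu_1(\chi)$ uniformly in $|u|\le a$. Together with \eqref{e:flat} and \eqref{e:corr}, this gives $c>0$ and $T_0\ge1$ such that
\[
\E\big[J_t^u1_{\{|U_t^u|<a\}}\big]\ge cN(t),\qquad|u|\le a,\ t\ge T_0 .
\]
This proves \eqref{e:local}. Inserting the last bound and \eqref{e:flat} in the identity in \eqref{e:N}, we get $N(t+s)\ge\frac c2N(t)N(s)$ for $s,t\ge T_0$. Consequently
\[
e^{-\lambda t}=\lim_{j\to\infty}N(jt)^{1/j}\ge\tfrac c2N(t),\qquad t\ge T_0 .
\]
For $t\ge T_0$, \eqref{e:wt} now follows from $\frac12\min\{u,a\}N(t)\le w_t(u)\le uN(t)$. For $t\le T_0$ it follows from $e^{-L_gt}\le J_t^u\le e^{L_gt}$. \qed

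\subsection{Proof of Lemma \ref{l:small}}
By concavity, $g<0$ on $(1,\infty)$. So $g$ is confining, $|\phi_t(v)|\le\max\{1,|v|\}$, and $\phi_t\to\sgn$ locally uniformly on $\R\setminus\{0\}$.

Fix $0<u_0<u_1<1$. Choose a smooth function $F\ge0$, with bounded first and second derivatives, such that
\begin{gather*}
F=0\ \text{ on }[u_1,\infty),\qquad F\ge1\ \text{ on }[0,u_0],\\
F(u)\ge1+\max\{1,|u|/u_0\}\ \text{ for }u<0,\qquad F(-1)=1+1/u_0 .
\end{gather*}
Every $\varphi\in\mathcal C$ satisfies $\varphi\ge\varphi(u_0)(1-F)$ on $\R$. Taking $\varphi=w_s$ gives
\[
w_{s+t}(u_0)=\E w_s(U_t^{u_0})\ge w_s(u_0)\big(1-\E F(U_t^{u_0})\big).
\]
By iteration and \eqref{e:wt},
\begin{equation}\label{e:lamF}
\lambda t\le-\log\big(1-\E F(U_t^{u_0})\big)\qquad\text{whenever }\E F(U_t^{u_0})<1 .
\end{equation}

Fix $t$ so large that $\phi_t(u_0)>u_1$. Let $\mathcal G$ be the generator of $\eta$. Apply It\^o's formula to $s\mapsto F(\phi_{t-s}(U_s^{u_0}))$. The drift terms cancel and $F(\phi_t(u_0))=0$, so
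\[
\E F(U_t^{u_0})=\sigma^\alpha\int_0^t\E\big[\mathcal G(F\circ\phi_{t-s})(U_s^{u_0})\big]\dif s .
\]
The functions $\mathcal G(F\circ\phi_{t-s})$ are continuous and bounded uniformly in $s\le t$. As $\sigma\to0$ we have $U_s^{u_0}\to\phi_s(u_0)$, and $F\circ\phi_{t-s}$ vanishes near this point. Hence \eqref{e:lamF} gives
\begin{equation}\label{e:onejump}
\limsup_{\sigma\to0}\frac{\lambda(g,\sigma)}{\sigma^\alpha}\le\frac1t\int_0^t\!\int_\R F\big(\phi_{t-s}(\phi_s(u_0)+z)\big)\Pi_1(\dif z)\dif s .
\end{equation}

We now let $t\to\infty$. The integrand is at most $C(1+|z|)$. It vanishes when $|z|\le\phi_s(u_0)-\phi_{s-t}(u_1)$. For $0\le s\le t$ this number is at least
\[
\min\big\{\phi_{t/2}(u_0)-u_1,\ u_0-\phi_{-t/2}(u_1)\big\},
\]
which tends to $\min\{1-u_1,u_0\}>0$. Dominated convergence therefore applies after the substitution $s=tv$. For $0<v<1$, the integrand tends to $0$ if $z>-1$ and to $F(-1)$ if $z<-1$. So the right-hand side of \eqref{e:onejump} tends to $(1+1/u_0)q_\alpha/2$. Let $u_0\uparrow1$. \qed

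\subsection{Proof of Lemma \ref{l:hess}}
We may assume that $b$ and $f$ are smooth, with bounded derivatives of all positive orders. Indeed, mollification does not increase Lipschitz constants, the corresponding functions $P_tf$ converge uniformly, and the Hessian bound passes to the limit in the sense of distributions.

Zhang's derivative formula \cite[Theorem 1.1]{Z} states that, for such $b$, for $G\in C_b^1(\R^d)$ and $v\in\R^d$,
\[
\nabla_vP_tG(x)=\E\Big[\frac1{S_t}G(X_t^x)M_v\Big],\qquad M_v=\int_0^t\langle A^{-1}\nabla_vX_s^x,\dif B_{S_s}\rangle .
\]
Write $M_v=\langle M,v\rangle$. Since $|\nabla_vX_s^x|\le e^L|v|$ for $s\le1$, we have $\E[M_v^2\mid S]\le\sigma^{-2}e^{2L}S_t|v|^2$. Now let $G=(G_1,\dots,G_d)$ be vector-valued. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^d\big|\E[G_i(X_t^x)M\mid S]\big|^2\le\sigma^{-2}e^{2L}S_t\sum_{i=1}^d\E[G_i(X_t^x)^2\mid S]\le\sigma^{-2}e^{2L}S_t\sup|G|^2 .
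\]
As $\E S_t^{-1/2}=Ct^{-1/\alpha}$, it follows that
\begin{equation}\label{e:grad}
\|\nabla P_tG(x)\|_{\rm HS}\le Ct^{-1/\alpha}\sup|G|,\qquad0<t\le1 .
\end{equation}

Let $D_{s,t}$ be the Jacobian matrix of the solution flow of \eqref{e:SDE} from time $s$ to time $t$, evaluated at $X_s^x$. Then $D_{0,t}=I+\int_0^tD_{s,t}\nabla b(X_s^x)\dif s$ and $\nabla P_tf(x)=\E[D_{0,t}^{\top}\nabla f(X_t^x)]$. By the Markov property,
\[
\nabla P_tf=P_t\nabla f+\int_0^tP_s\big((\nabla b)^\top\nabla P_{t-s}f\big)\dif s .
\]
Since $|(\nabla b)^\top\nabla P_{t-s}f|\le Le^L\Lip(f)$, inequality \eqref{e:grad} gives
\[
\|\nabla^2P_tf\|_{{\rm HS},\infty}\le C\Lip(f)\Big(t^{-1/\alpha}+\int_0^ts^{-1/\alpha}\dif s\Big).
\]
The integral is finite because $\alpha>1$. \qed

\subsection{Proof of Lemma \ref{l:pareto}}
The series expansion of one-sided stable densities \cite[Section XVII.6]{F} gives constants $c_0,C>0$, depending only on $\alpha$, with
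\[
|\PP(S_1>v)-c_0v^{-\alpha/2}|\le Cv^{-\alpha},\qquad v>0 .
\]
(For $v\le1$ the inequality is trivial.) Let $\Xi=|B_1|^2/d$. Then $\E\Xi=1$, $\E\Xi^2\le3$, and $|Z_1|^2/d$ has the law of $S_1\Xi$. Conditioning on $\Xi$ gives
\[
\big|\PP(|Z_1|^2/d>v)-c_dv^{-\alpha/2}\big|\le3Cv^{-\alpha},\qquad c_d:=c_0\,\E\Xi^{\alpha/2}.
\]
By H\"older's inequality, $c_d$ is bounded below uniformly in $d$.

We have $\PP(|\zeta|>r)=\min\{1,(r_d/r)^\alpha\}$, and $\PP(|Z_1|>r)\sim\Pi(|z|>r)=(r_d/r)^\alpha$ as $r\to\infty$. Hence $r_d=c_d^{1/\alpha}\sqrt d$ and $\PP(|\zeta|^2/d>v)=\min\{1,c_dv^{-\alpha/2}\}$.

Write $\zeta=\varrho\Theta$ and $Z_1=\varrho'\Theta$. Here $\Theta$ is uniform on the unit sphere, and $(\varrho,\varrho')$ is the quantile coupling of the norms, independent of $\Theta$. Then $\zeta-Z_1$ is symmetric, and
\begin{equation}\label{e:radii}
\E|\zeta-Z_1|^2\le\E|\varrho^2-\varrho'^2|\le d\int_0^\infty\min\{1,3Cv^{-\alpha}\}\dif v\le C'd .
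\end{equation}
This proves the square integrability and the bound in terms of $\Lip(F)$.

For the other bound put $m(r)=\E F(r\Theta)$. By the divergence theorem, $m'(r)$ equals $r/d$ times the average of $\Delta F$ over the ball of radius $r$. Therefore
\[
|m(s\varrho)-m(s\varrho')|\le\frac{s^2}{2d}\|\Delta F\|_\infty|\varrho^2-\varrho'^2| .
\]
Take expectations, and use \eqref{e:radii} and $|\Delta F|\le\sqrt d\,\|\nabla^2F\|_{\rm HS}$. \qed

\subsection{Proof of Lemma \ref{l:error}}
Let $\bar\gamma=\sup_k\gamma_k$. Gronwall's lemma gives, for $t\le\max\{1,\bar\gamma\}$,
\begin{equation}\label{e:move}
\E|X_t^y-y|\le C\big(\sqrt d+|b(y)|\big)t^{1/\alpha}.
\end{equation}
Consequently, for $\gamma\le\bar\gamma$,
\begin{equation}\label{e:onestep}
\E|X_\gamma^y-y-\gamma b(y)-AZ_\gamma|\le C\big(\sqrt d+|b(y)|\big)\gamma^{1+1/\alpha}.
\end{equation}
Put $D_n=W_1(\nu,\Law(Y_{t_n}^x))$ and $G=\sqrt d+|b(x)|$. By \eqref{e:contract} and \eqref{e:move},
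\[
D_0\le\sum_{j\ge0}W_1\big(\Law(X_j^x),\Law(X_{j+1}^x)\big)\le C\,\E|X_1^x-x|\le CG .
\]
It follows that
\begin{equation}\label{e:bmoment}
\E|b(Y_{t_k}^x)|\le|b(x)|+L(D_0+D_k)\le C(G+D_k).
\end{equation}

Let $Q_k$ be the transition operator of the $k$th step of \eqref{e:EM}. For $\Lip(h)\le1$ put $f_k=P_{t_n-t_k}h$. Then
\begin{equation}\label{e:tele}
\E h(Y_{t_n}^x)-\nu(h)=f_0(x)-\nu(f_0)+\sum_{k=1}^n\E\big[(Q_k-P_{\gamma_k})f_k(Y_{t_{k-1}}^x)\big].
\end{equation}
By \eqref{e:contract} and Lemma \ref{l:hess},
\[
\Lip(P_th)\le C_0e^{-\rho t},\qquad\|\nabla^2P_th\|_{{\rm HS},\infty}\le C(1+t^{-1/\alpha})e^{-\rho t}.
\]
For the stable scheme, \eqref{e:onestep} and \eqref{e:bmoment} bound the $k$th term in \eqref{e:tele} by
\[
C(G+D_{k-1})\gamma_k^{1+1/\alpha}e^{-\rho(t_n-t_k)}.
\]
For the Pareto scheme we must add the cost of replacing the innovation. Apply Lemma \ref{l:pareto} to $F(z)=f_k(y+\gamma_kb(y)+Az)$. The cost is at most
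\begin{multline*}
C\sqrt d\,e^{-\rho(t_n-t_k)}\gamma_k^{2/\alpha}\min\big\{\gamma_k^{-1/\alpha},\,1+(t_n-t_k)^{-1/\alpha}\big\}\\
\le2C\sqrt d\,e^{-\rho(t_n-t_k)}\gamma_k^{1+\theta}\big(1+(t_n-t_{k-1})^{-1/\alpha}\big).
\end{multline*}
Since $\theta\le1/\alpha$, in both cases we obtain
\begin{equation}\label{e:rec}
D_n\le C\,\mathcal E_n\Big(G+\max_{k<n}D_k\Big).
\end{equation}

For every $\delta>0$, comparison with an integral gives
\begin{equation}\label{e:sum}
\sum_{k=1}^n\gamma_k\big(1+(t_n-t_{k-1})^{-1/\alpha}\big)e^{-\delta(t_n-t_k)}\le e^{\delta\bar\gamma}\int_0^\infty(1+s^{-1/\alpha})e^{-\delta s}\dif s .
\end{equation}
Each fixed term of this sum tends to $0$ as $n\to\infty$, and $\gamma_k^\theta\to0$. Hence $\mathcal E_n\to0$. Choose $n_1$ such that the factor $C\mathcal E_n$ in \eqref{e:rec} is at most $1/2$ for $n>n_1$. Applying \eqref{e:rec} $n_1$ times gives $\max_{k\le n_1}D_k\le CG$. For $n>n_1$ we have $D_n\le\max\{G,\max_{k<n}D_k\}$. So $\sup_kD_k\le CG$, and \eqref{e:rec} proves the first assertion.

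Now let Assumption \ref{a:step} hold and let $\omega<\omega'<\rho$. For large $k$ we have $\gamma_k^\theta\le e^{\omega'\gamma_{k+1}}\gamma_{k+1}^\theta$. Therefore
\begin{equation}\label{e:ratio}
\gamma_k^\theta\le Ce^{\omega'(t_n-t_k)}\gamma_n^\theta,\qquad1\le k\le n .
\end{equation}
The case $k=1$ gives $e^{-\rho t_n}\le C\gamma_n^\theta$. The sum in $\mathcal E_n$ is at most $C\gamma_n^\theta$ by \eqref{e:ratio} and \eqref{e:sum} with $\delta=\rho-\omega'$. \qed

\appendix

\section{The factor $\sqrt d$ for the stable OU process}\label{s:OU}

The optimality of the exponent $(2-\alpha)/\alpha$ for the one-dimensional OU process is shown in \cite{CDSX} and \cite[Appendix A]{CJXX} by means of characteristic functions. Averaging the test function over directions also gives the dimension factor.

\begin{proposition}
Let $b(x)=-x$ and $A=I$. Consider the Pareto scheme, and let Assumption \ref{a:step} hold with $\omega<1$. There is $c>0$, depending only on $\alpha$, such that
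\[
\liminf_{n\to\infty}\gamma_n^{-\theta}\,W_1\big(\nu,\Law(Y_{t_n}^0)\big)\ge c\sqrt d .
\]
\end{proposition}

\begin{proof}
Let $\Theta$ be uniform on the unit sphere and put $h(x)=\sqrt d\,\E\cos\langle\Theta,x\rangle$. Since $\E|\langle\Theta,v\rangle|\le|v|/\sqrt d$, we have $\Lip(h)\le1$. The characteristic function of $\nu$ is $e^{-|\xi|^\alpha/\alpha}$, so $\nu(h)=\sqrt d\,e^{-1/\alpha}$.

The vector $Y_{t_n}^0$ has the law of $\sum_{k\le n}a_{k,n}\zeta_k$, where $a_{k,n}=\gamma_k^{1/\alpha}\prod_{j=k+1}^n|1-\gamma_j|$. Note that $\max_ka_{k,n}\to0$. By rotational invariance, $\E h(Y_{t_n}^0)=\sqrt d\prod_k\psi(a_{k,n})$, where
\[
\psi(s)=\E\cos(s\langle\zeta_1,\ee\rangle)=1-s^\alpha+\int_{|z|\le r_d}\big(1-\cos(s\langle z,\ee\rangle)\big)\Pi(\dif z).
\]
As $s\downarrow0$,
\[
\log\psi(s)=-s^\alpha+(v_d+o(1))s^2,\qquad v_d=\frac{\alpha r_d^2}{2(2-\alpha)d}.
\]
By Lemma \ref{l:pareto}, $v_d$ is bounded below uniformly in $d$.

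The numbers $\delta_n=\sum_ka_{k,n}^\alpha-1/\alpha$ satisfy $\delta_n=|1-\gamma_n|^\alpha\delta_{n-1}+O(\gamma_n^2)$. Use \eqref{e:ratio} with $\omega'<1$, together with \eqref{e:sum} and $\gamma_k^{1-\theta}\to0$. This gives
\[
|\delta_n|\le Ce^{-t_n}+C\sum_{k=1}^n\gamma_k^2e^{-(t_n-t_k)}=o(\gamma_n^\theta).
\]
The same recursion with $2$ in place of $\alpha$ shows that $\sum_k\gamma_k\prod_{j=k+1}^n(1-\gamma_j)^2\to1/2$. Since the steps are nonincreasing, $\sum_ka_{k,n}^2\ge(\frac12+o(1))\gamma_n^\theta$. Therefore
\[
\E h(Y_{t_n}^0)-\nu(h)\ge\sqrt d\,e^{-1/\alpha}\big(v_d/2+o(1)\big)\gamma_n^\theta,
\]
which proves the proposition.
\end{proof}

\end{document}
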